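# On Sequential Calibration and Fairness: Logarithmic Error from Any Informative Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk scores are audited on the people who received them, and that population changes while the tool is in use. For a fixed distribution, Pleiss et al. showed that calibration can be combined with one equal-cost constraint exactly when the common cost lies between the costs of the best available classifier and the trivial one. We study a population that an adversary changes in each of $T$ rounds. In this setting, calibration alone is known to require cumulative error polynomial in $T$.

We show that if the condition of Pleiss et al. holds with a margin in each round, then calibration error and cost disparity can both be held to $O(\log T)$ on the realized outcomes. This order is optimal. In particular, any classifier that persistently beats the base rate reduces adversarial calibration error from polynomial to logarithmic, at an arbitrarily small loss of accuracy. Our algorithm also tolerates violations of the condition, and recovers the classical $\tilde O(T^{2/3})$ rate in the worst case. For any number of classes we prove a dichotomy: a rank condition decides whether the error is $O(\log T)$ or $\Omega(\sqrt T)$. Finally, feasibility in hindsight is not enough, since the order of arrival alone can force maximal disparity on every calibrated forecaster.

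## 1 Introduction

Much of the debate over fairness in risk assessment began with an audit. ProPublica collected the scores that a recidivism tool had issued, compared them with later outcomes, and found that error rates differed by race [1]. The tool's defenders answered that it was *calibrated*: a given score corresponded to about the same rate of reoffending in each group. Kleinberg et al. [18] and Chouldechova [5] then proved that, when base rates differ, an imperfect calibrated score cannot equalize both false-positive and false-negative rates.

Pleiss et al. [20] determined what remains possible. One error constraint can be met, provided that the common cost lies in a certain interval for each group. The lower end is the cost of the best available classifier. The upper end is the cost of the *trivial* classifier, which gives everyone the group's base rate. Their algorithm reaches any point of the interval by withholding a random share of the predictions.

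That theory describes a single distribution. A deployed tool faces base rates that drift, possibly in response to the tool, and its auditors count realized outcomes. This raises two obstacles. The first is sampling noise: after $T$ people, even the true probabilities typically show a cumulative calibration error of order $\sqrt T$. The second is drift: against an adversary, every forecaster has error $\Omega(T^{0.543})$ [7], before any fairness constraint is imposed.

We show that the feasibility condition of Pleiss et al. removes both obstacles. When it holds with a margin in each round, one post-processing algorithm keeps calibration error and cost disparity at $O(\log T)$ at all times (Theorem 1). The algorithm is never told the distributions, they may change arbitrarily between rounds, and the input classifier need not be calibrated.

The idea is to use withheld information as a control. A classifier that beats the base rate identifies some people whose risk is above average and some whose risk is below it. Moving a few of them between score values pushes the accumulated bias of each value in whichever direction we choose. The biases then behave like stable queues instead of random walks. A minimax argument lets us apply this control without knowing the current distribution.

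We also establish the limits of the result. The logarithm is necessary, and so is some loss of accuracy (Theorem 2). The feasibility condition cannot be replaced by its analogue for the pooled population (Theorem 3). We then treat many overlapping groups (Theorem 4), and characterize when logarithmic error is possible for any number of classes (Theorem 5). All proofs are in the supplementary sections.

## 2 Related Work

**Calibration and error-rate parity** have mostly been studied for a fixed distribution [5, 18, 20]. We take the generalized error rates, the feasibility condition and the withholding step from [20]. Reich and Vijaykumar [23] reconcile calibration with equal error rates at a fixed threshold. Blum et al. [3] study error parity when combining experts online, without a calibration requirement.

**Sequential calibration** against an adversary is possible with error $O(T^{2/3})$ [9, 13]. Qiao and Valiant [21] proved that $O(\sqrt T)$ is unattainable. Dagan et al. [7] improved both bounds, and recent preprints refine the exponent further [25, 26]. Calibeating and online recalibration also preserve the accuracy of a given predictor [4, 8, 15, 19], and instance-adaptive algorithms exploit regularity in the conditional means [16]. The bounds on cumulative $\ell_1$ calibration error in these works are polynomial in $T$. Gupta and Ramdas [10] obtain fast rates in a modified game, where two forecasts are issued and the more favorable one is scored. We keep the standard error measure and issue one forecast.

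**Canceling past bias** with deliberately wrong forecasts is a known idea. It appears as "covering up" in [21], and it underlies examples showing that calibration measures are not truthful [11]. Qiao and Zheng [22] use it to obtain polylogarithmic *distance* from calibration, a weaker measure, on fair coin flips. Jain and Perchet [17] describe how an informed forecaster can coarsen its forecasts of a stationary process and remain calibrated. These strategies use knowledge of the data-generating process. To our knowledge, Theorem 1 is the first logarithmic bound on the $\ell_1$ error under unknown, adversarially changing distributions.

**Our tools** for the sequential part are standard: Blackwell's approach to vector payoffs [2], the minimax view of calibration [13], and exponential drift bounds [12]. The ingredient that makes them give a logarithmic rate is the rounding scheme of Lemma 6.

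## 3 Problem Setup

We describe the setting for one group. There are $T$ rounds, and a *cohort* of at most $L$ people arrives in each. A person has:

- a score $h\in[0,1]$ from an existing classifier;
- an outcome $y\in\{0,1\}$;
- a *budget* $c\in[0,2]$, which will encode the cost constraint.

In each round an adversary who has seen the past chooses a distribution over cohorts, and a cohort is drawn from it. The forecaster sees only the scores $h$, and publishes a possibly random score $V\in[0,1]$ for each person. The outcomes and budgets are then revealed. The case $L=1$ is the usual sequential game. Point-mass distributions are allowed, so individual sequences are included.

**Definition 1.** With sums taken over the people in the first $t$ rounds, the *calibration error* and the *budget gap* are

$$
\mathrm{Cal}_t=\sum_v\Big|\sum_{i:\,V_i=v}(y_i-v)\Big|,\qquad
\mathrm{Gap}_t=\Big|\sum_i\big((V_i-y_i)^2-c_i\big)\Big|.
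$$

Both are cumulative, and both use realized scores and outcomes.

**Cost constraints.** Fix $a,b\ge0$ with $a+b=1$, and a weight function $w:\{0,1\}\to[0,1]$. The realized *cost* of the group is

$$
g=\frac{\sum_i\big[a\,V_i(1-y_i)+b\,(1-V_i)y_i\big]}{\sum_i w(y_i)}. \tag{1}
$$

Taking $a=1$ and $w(y)=1-y$ gives the generalized false-positive rate. Taking $b=1$ and $w(y)=y$ gives the generalized false-negative rate. Taking $w\equiv1$ gives a weighted cost per person. Up to scale, these are the three costs used in the experiments of [20].

### 3.1 The Interval of Calibrated Costs

For binary $y$ we have

$$
(V-y)^2-V(1-y)=(1-V)(y-V),\qquad (V-y)^2-(1-V)y=-V(y-V). \tag{2}
$$

Hence the numerator of (1) is within $\mathrm{Cal}_t$ of the total squared error. For a calibrated forecaster, controlling the cost amounts to controlling squared error.

Calibration also limits how large the squared error can be. For any constant $u\in[0,1]$,

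$$
\sum_i(V_i-y_i)^2-\sum_i(u-y_i)^2=\sum_i\big[2(V_i-u)(V_i-y_i)-(V_i-u)^2\big]\le2\,\mathrm{Cal}_t. \tag{3}
$$

In a population with base rate $\mu$, the trivial classifier has mean squared error $\mu(1-\mu)$. The natural range for the budget therefore runs from $\mathbb E(h-y)^2$ to $\mu(1-\mu)$.

To state this for a changing population, let $n_t$ be the expected cohort size under the adversary's choice in round $t$. Let $P_t$ be the law of a typical member: $P_t(A)$ is the expected number of people with $(h,y,c)\in A$, divided by $n_t$. Rounds with $n_t=0$ are ignored.

**Definition 2 (Feasibility).** Fix a margin $\varepsilon\in(0,1]$. A law $P$ with base rate $\mu$ is *$\varepsilon$-feasible* if

$$
\mathbb E(h-y)^2+\varepsilon\;\le\;\mathbb Ec\;\le\;\mu(1-\mu)-\varepsilon. \tag{4}
$$

Its *deficit* is the amount by which (4) fails:

$$
d(P)=\big[\mathbb E(h-y)^2+\varepsilon-\mathbb Ec\big]_++\big[\mathbb Ec+\varepsilon-\mu(1-\mu)\big]_+ .
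$$

The *total deficit* is $D_t=\sum_{s\le t}n_s\,d(P_s)$.

The function $d$ is convex and continuous, and $0\le d\le3$. When $h$ is calibrated and $c=c^*w(y)$, condition (4) says that $c^*$ lies strictly between the cost of $h$ and the cost of the trivial classifier. This is the condition of [20], with a margin.

## 4 Equalizing Cost on a Changing Population

Throughout, $C$ denotes an absolute constant, $\delta\in(0,1/2]$ is a failure probability, and $\ell=1+\log(T^2/\delta)$.

**Theorem 1.** *Given $T,L,\varepsilon,\delta$, there is a forecaster such that, against every adversary, with probability at least $1-\delta$ and simultaneously for all $t\le T$,*

$$
\mathrm{Cal}_t\le C\left(\frac{L\ell}{\varepsilon^2}+(L\ell)^{1/3}\Big(\frac{D_t}{\varepsilon}\Big)^{2/3}\right),\qquad
\mathrm{Gap}_t\le C\left(\frac{L\ell}{\varepsilon^2}+D_t\right).
$$

*In particular, if every round is $\varepsilon$-feasible, both errors are $O(L\varepsilon^{-2}\log(T/\delta))$.*

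(Proof in S1–S3.) Since $D_t\le3Lt$, the same forecaster has calibration error $\tilde O(T^{2/3})$ on every sequence, for fixed $L$ and $\varepsilon$.

**Feasibility.** To equalize cost across groups, run one copy of the forecaster per group, with budgets $c=c^*w(y)$. Theorem 1 and (2) give the following.

**Corollary 1.1.** *Consider $m$ disjoint groups and a target cost $c^*\in[0,1]$. Suppose that (4) holds with $c=c^*w(y)$ in every group and round. With probability at least $1-m\delta$, every group satisfies at all times*

$$
\mathrm{Cal}_t\le\frac{CL\ell}{\varepsilon^2},\qquad |g-c^*|\le\frac{CL\ell}{\varepsilon^2\sum_i w(y_i)}.
$$

For example, the realized false-positive rates of groups with at least $N$ negative members agree to within $O(\log T/N)$. Independent sampling would typically leave a difference of order $N^{-1/2}$.

The target need not always be known in advance. Suppose that each round brings one person from each of two groups, and that $w\equiv1$. Give both people the budget $(h_1-y_1)^2+\varepsilon$, where subscripts denote groups. Condition (4) becomes

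$$
\mathbb E(h_2-y_2)^2\le\mathbb E(h_1-y_1)^2\le\min_{j=1,2}\mu_j(1-\mu_j)-2\varepsilon .
$$

Both costs then track $\varepsilon$ plus the running squared error of $h_1$. This is the sequential counterpart of the algorithm in [20].

Apart from its margin, condition (4) cannot be relaxed in general. Suppose that $L=1$, that one law repeats in every round, and that $h=\mathbb E[y\mid h]$. No forecaster has lower expected squared error than $h$, and (3) bounds the error from above. A mean budget outside the interval therefore forces $\mathbb E[\mathrm{Cal}_T+\mathrm{Gap}_T]=\Omega(T)$.

**An Algorithm.** Assume for now that $h$ takes finitely many values; S3 removes this assumption by rounding. The forecaster publishes scores on a grid $\mathcal V=\{0,\kappa,2\kappa,\dots,1\}$. It keeps a *ledger* $Q_v$ of the bias at each grid value, and one more ledger $Q_*$ for the budget.

In infeasible rounds the ledgers cannot always be controlled, so the forecaster may write off part of an entry for a fee. An *action* is a triple $(v,\omega,\omega')$ with $v\in\mathcal V$, $\omega\in\{0,\pm2\kappa\}$ and $\omega'\in\{0,\pm4\}$. It publishes $v$, adds $\xi_v$ to $Q_v$, adds $\xi_*$ to $Q_*$, and pays the fee $f$, where

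$$
\xi_v=y-v+\omega,\qquad \xi_*=(v-y)^2-c+\omega',\qquad f=\varepsilon\,\mathbf 1\{\omega\ne0\}+|\omega'|. \tag{5}
$$

Write-offs are internal bookkeeping. They do not alter $\mathrm{Cal}_t$ or $\mathrm{Gap}_t$.

Put $\eta=\kappa/(36L)$ and $\lambda=\eta\kappa^2/\varepsilon$. Let $s_j\in\{\pm1\}$ be the sign of $Q_j$, and define

$$
\Phi=T+\sum_j\big(\cosh(\eta|Q_j|)-1\big),\qquad
\Gamma=\eta\sum_{j\in\{v,*\}}\sinh(\eta|Q_j|)\,(s_j\xi_j+\kappa)+3\lambda\Phi f. \tag{6}
$$

> **Algorithm 1: Calibration and cost control by steering**
>
> Start with $\kappa=1/\lceil40/\varepsilon\rceil$, zero ledgers, and total fee $W=0$. In each round:
>
> 1. Choose a randomized map $\pi$ from scores $h$ to actions that minimizes $\max_P\{\mathbb E_{\pi,P}\,\Gamma-18\lambda\Phi\,d(P)\}$.
> 2. Apply $\pi$ independently to each person and publish the resulting scores.
> 3. When the outcomes arrive, update the ledgers and $W$ by (5).
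> 4. If $\log\Phi+\lambda W>2\ell$, halve $\kappa$ and reset the ledgers and $W$ to zero.

Step 1 depends on $P$ only through the law of $(h,y)$ and the number $\mathbb Ec$. It is therefore a finite-dimensional convex–concave problem.

**Implications.** The theorem has a consequence for calibration alone. Take $c=(h-y)^2+\varepsilon$.

**Corollary 1.2.** *Suppose that in every round the mean squared error of $h$ is at least $2\varepsilon$ below that of the trivial classifier. With probability at least $1-\delta$, the calibration error never exceeds $CL\ell/\varepsilon^2$. On the same event, the total squared error on $N$ people exceeds that of $h$ by at most $\varepsilon N+CL\ell/\varepsilon^2$.*

This covers every fixed sequence on which $h$ beats the best constant, by $2\varepsilon$ per person, in each consecutive block of $L$ people. For fixed $L$ and a fixed advantage, we may also take $\varepsilon=1/\log T$. The calibration error is then $O(\log^3T)$, and the loss of accuracy per person tends to zero.

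Neither the logarithm nor the loss of accuracy can be removed. Write $R_T=\sum_i[(V_i-y_i)^2-(h_i-y_i)^2]$.

**Theorem 2.** *Let one person arrive per round, independently, with $h$ uniform on $\{0,\frac12\}$ and $\mathbb P(y=1\mid h)=h$. For all large $T$ and all $\varepsilon\in[T^{-1/4},\frac1{128}]$, every forecaster satisfies*

$$
\mathbb E\max_{t\le T}\mathrm{Cal}_t+\big(\mathbb ER_T-\varepsilon T\big)_+\ \ge\ \frac{\log T}{C\varepsilon}.
$$

(Proof in S4.) This law is $\varepsilon$-feasible for the budget of Corollary 1.2, and the second term is at most $\mathbb E\,\mathrm{Gap}_T$. For a fixed small margin, the optimal error that can be guaranteed at all times is thus $\Theta(\log T)$.

**Impossibility When Feasibility Holds Only in Hindsight.** One might hope that it suffices for the pooled population to be feasible. It does not, because a calibrated forecaster cannot withhold information that is carried by time.

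**Theorem 3.** *Suppose that a forecaster has $\mathbb E\,\mathrm{Cal}_T\le K$ in each group, on every fixed sequence of $T$ rounds.*

1. *Fix a sequence and a group, and divide the rounds into $m$ intervals. If interval $j$ contains $N_j$ members of the group, with base rate $\mu_j$, then the expected total squared error on the group is at most $\sum_jN_j\mu_j(1-\mu_j)+8mK$.*
2. *For even $T$ there is a sequence with two groups, each with $T$ members and base rate $\frac12$, on which the expected generalized false-positive rates differ by at least $\frac12-O((K+\log T)/T)$. The same holds for the false-negative rates.*

(Proof in S4.) The two groups in part 2 have identical records and differ only in their order of arrival. In hindsight, the constant score $\frac12$ is perfectly calibrated and equalizes both error rates. Yet every forecaster with $K=o(T)$ has, asymptotically, the largest disparity that calibration permits. Neither equal base rates [18] nor relaxing to one constraint [20] avoids this.

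## 5 Overlapping Groups and Many Classes

**Overlapping groups.** Suppose that each person has a visible demographic *profile* from a finite set, and that each group in a family $\mathcal G$ is a set of profiles, as in multicalibration [14]. If each profile is feasible and there are few of them, we can run Algorithm 1 on each. Errors add over profiles, so every group has logarithmic error. The next bound does not depend on the number of profiles.

**Theorem 4.** *Let $L=1$. Suppose that in every round the law of $(h,y,c)$, given the past and the person's profile, is $\varepsilon$-feasible. Put $\ell'=\log(|\mathcal G|/(\varepsilon\delta))$. There is a forecaster such that, with probability at least $1-\delta$, every group in $\mathcal G$ satisfies at all times*

$$
\mathrm{Cal}_t\le C\varepsilon^{-1}\sqrt{T\ell'},\qquad \mathrm{Gap}_t\le C\sqrt{T\ell'}.
$$

Without a feasibility assumption, the optimal rate for online multicalibration is $T^{2/3}$ up to logarithms [6].

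**Many classes.** Now let one person arrive per round, with a visible feature $x$ in a finite set $\mathcal X$ and an outcome $y\in\{1,\dots,k\}$. Forecasts lie in the probability simplex. With $e_y$ the $y$-th basis vector and $|\cdot|$ the Euclidean norm, put

$$
\mathrm{Cal}_t=\sum_v\Big|\sum_{i:\,V_i=v}(e_{y_i}-v)\Big|.
$$

The adversary picks each round's law from a known closed convex set $\mathcal P$. Convexity loses nothing, since the adversary can randomize. We view each law as an $|\mathcal X|\times k$ matrix.

**Theorem 5 (Dichotomy).** *Suppose that every class has positive probability under every $P\in\mathcal P$.*

1. *If every $P\in\mathcal P$ has rank $k$, some forecaster guarantees $\mathbb E\max_{t\le T}\mathrm{Cal}_t=O(\log T)$. For any fixed classifier $h(x)$ and any $\varepsilon\in(0,1]$, it can also keep its expected excess squared error over $h$ below $\varepsilon T+O(\log T)$.*
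2. *Otherwise, every forecaster has $\mathbb E\,\mathrm{Cal}_T=\Omega(\sqrt T)$, even on i.i.d. data from one law in $\mathcal P$.*

*The constants depend on $\mathcal P$ and $\varepsilon$.*

(Proofs of both theorems in S5.) For $k=2$, rank one means that $y$ is independent of $x$. The only obstacle to logarithmic error is then a population on which the trivial classifier is optimal.

## 6 Discussion and Conclusion

The room between a useful classifier and the trivial one lets Pleiss et al. equalize cost on a fixed distribution. We have shown that the same room absorbs both sampling noise and adversarial drift, leaving only logarithmic error. It has to be available locally in time, since room in the pooled data may be unusable.

The objections to withholding raised in [20] still apply. Our algorithm uses coin tosses, and it gives a few people inaccurate scores to correct errors made on others. The results are also a caution for auditors. A tool can be made to look far better calibrated than the true probabilities would, so a nearly perfect audit does not show that each person received the best available estimate.

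Some questions remain open. We have determined the dependence on $T$, but the factor multiplying $\log T$ is only known to lie between $1/\varepsilon$ and $1/\varepsilon^2$. We also assume that all outcomes are observed at the end of each round, whereas decisions such as detention can hide them. This work is theoretical, and we have not tried to optimize the constants.

---

# Supplementary Information

In S1 we show how to push every ledger toward zero when the law is known. In S2 we remove the need to know the law, and S3 completes the proof of Theorem 1. The lower bounds are in S4 and the extensions in S5.

We use two standard facts. First, minimum and maximum may be exchanged for a continuous convex–concave function on a product of compact convex sets [24]. Second, by Ville's inequality, a nonnegative supermartingale $M_t$ ever exceeds $M_0/\delta$ with probability at most $\delta$.

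## S1 Steering a Known Population

**Lemma 6 (Rounding with prescribed bias).** *Let $U\in[0,1]$ have variance at least $20\kappa$, where $1/\kappa$ is an integer. For any signs $(s_v)_{v\in\mathcal V}$, there is a randomized function $V\in\mathcal V$ of $U$ such that $\mathbb E|V-U|\le8\kappa$ and*

$$
\mathbb E\big[(s_v(U-v)+\kappa)\,\mathbf 1\{V=v\}\big]\le0\qquad\text{for every }v\in\mathcal V. \tag{S1}
$$

*Proof.* Let $\mu=\mathbb EU$ and $A=\mathbb E(U-\mu)_+=\mathbb E(\mu-U)_+$. Since $\mathrm{Var}\,U\le\mathbb E|U-\mu|=2A$, we have $A\ge10\kappa$. In particular, $10\kappa\le\mu\le1-10\kappa$.

First round inward. For $u\ge\mu$, let $r(u)$ be the grid point with $\kappa\le u-r(u)<2\kappa$. For $u<\mu$, let it be the grid point with $\kappa\le r(u)-u<2\kappa$. Call $u$ *harmful* if $s_{r(u)}(u-r(u))>0$, and put

$$
m_v=\mathbb P\big(U\text{ is harmful and }r(U)=v\big).
$$

For each $v$ with $m_v>0$ we define a set of *donors* $E_v$.

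- If $s_v=1$, a harmful $u$ rounded to $v$ lies above $v$. Thus $u\ge\mu$ and $v>\mu-2\kappa$. Put $E_v=\{U\le\mu-4\kappa\}$.
- If $s_v=-1$, then likewise $v<\mu+2\kappa$. Put $E_v=\{U\ge\mu+4\kappa\}$.

On $E_v$ we have $s_v(U-v)=-|U-v|\le-2\kappa$. Let $M_v=\mathbb E[|U-v|\,\mathbf 1_{E_v}]$. In the first case,

$$
M_v\ge\mathbb E(\mu-4\kappa-U)_+\ge A-4\kappa\ge6\kappa,
$$

and the second case is symmetric.

Send each member of $E_v$ to $v$ with probability $p_v=6\kappa m_v/M_v$. Since $p_v\le m_v$ and $\sum_vm_v\le1$, these choices can be made mutually exclusive. Everyone not sent anywhere receives $r(U)$.

Three kinds of people contribute to (S1).

- Those who are rounded to $v$ and are not harmful contribute at most $0$.
- Those who are rounded to $v$ and are harmful contribute at most $3\kappa m_v$.
- Donors satisfy $s_v(U-v)+\kappa\le-|U-v|/2$, so they contribute at most $-p_vM_v/2=-3\kappa m_v$.

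This proves (S1). Finally, $\mathbb E|V-U|\le2\kappa+\sum_vp_vM_v\le8\kappa$. ∎

We now combine this with the withholding step of [20]. Say that the action $(v,\omega,\omega')$ *touches* ledgers $v$ and $*$.

**Lemma 7.** *Let $\kappa\le\varepsilon/40$. For every law $P$ of $(h,y,c)$ and all signs $(s_j)$, there is a randomized map from $h$ to actions such that*

$$
\mathbb E\big[(s_j\xi_j+\kappa)\,\mathbf 1\{j\text{ is touched}\}\big]\le0\ \text{ for every ledger }j,\qquad \mathbb Ef\le6\,d(P).
$$

*If $d(P)\le\varepsilon/4$, the map uses no write-offs.*

*Proof.* Write $q=\mathbb E[y\mid h]$, $\bar c=\mathbb Ec$ and $d=d(P)$. Put

$$
B_0=\mathbb E(q-y)^2\le\mathbb E(h-y)^2,\qquad B_1=\mu(1-\mu).
$$

Let $U$ equal $\mu$ with probability $\alpha$, and $q$ otherwise. Then $\mathbb E[y\mid U]=U$. By choosing $\alpha$, we can give $B=\mathbb E(U-y)^2$ any value in $[B_0,B_1]$, and $\mathrm{Var}\,U=B_1-B$.

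If $V$ is drawn from $U$ with fresh randomness, then $\mathbb E[y\mid U,V]=U$. We may therefore replace $y$ by $U$ in the condition for ledger $v$. We also have

$$
\mathbb E(V-y)^2=B+\mathbb E(V-U)^2.
$$

*Case 1: $d\le\varepsilon/4$.* Here $B_0+3\varepsilon/4\le\bar c\le B_1-3\varepsilon/4$. Choose $B=\bar c-s_*\varepsilon/4$, so that $\mathrm{Var}\,U\ge\varepsilon/2\ge20\kappa$. Take $V$ from Lemma 6 and set $\omega=\omega'=0$. The condition for ledger $v$ is (S1). For the budget ledger,

$$
s_*\mathbb E\xi_*\le-\varepsilon/4+8\kappa\le-\kappa.
$$

*Case 2: $d>\varepsilon/4$.* Let $B$ be the point of $[B_0,B_1]$ nearest to $\bar c$, so that $|B-\bar c|\le d$. Let $V$ be the grid point nearest to $U$, and put $\omega=-2\kappa s_V$. Then $s_V(U-V+\omega)+\kappa<0$ always, which settles the ledgers $v$.

Put $\omega'=-4s_*$ with probability $(d+2\kappa)/4\le1$, and $\omega'=0$ otherwise. Then

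$$
s_*\mathbb E\xi_*\le(d+\kappa)-(d+2\kappa)=-\kappa.
$$

The expected fee is $\varepsilon+d+2\kappa\le6d$. ∎

## S2 Steering an Unknown Population

We work in a setting that also covers Theorem 5. A person's record lies in a compact metric space, and its visible part is a continuous function with finitely many values. There are finitely many actions and finitely many ledgers, each taking values in a Euclidean space. An action touches at most two ledgers. To each touched ledger $j$ it adds an entry $\xi_j$, continuous in the record, with $|\xi_j|\le6$. It also carries a fee $f\in[0,6]$.

Let $\mathcal P$ be a weakly closed convex set of laws on records. Let $\rho:\mathcal P\to[0,\infty)$ be convex and continuous, and let $\kappa\in(0,1]$. Call the system *steerable* if, for every $P\in\mathcal P$ and all unit vectors $(s_j)$, some randomized map from the visible part to actions satisfies

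$$
\mathbb E\big[(\langle s_j,\xi_j\rangle+\kappa)\,\mathbf 1\{j\text{ is touched}\}\big]\le0\ \text{ for every }j,\qquad \mathbb Ef\le\rho(P). \tag{S2}
$$

Take $\eta=\kappa/(36L)$ and any $\lambda\in[0,\eta]$. Let $s_j=Q_j/|Q_j|$, or any unit vector if $Q_j=0$. Define $\Phi$ and $\Gamma$ by (6), summing in $\Gamma$ over the touched ledgers and reading $s_j\xi_j$ as an inner product.

**Lemma 8.** *In a steerable system, start from zero ledgers. In each round use a map $\pi$ that minimizes $\max_{P\in\mathcal P}\{\mathbb E_{\pi,P}\Gamma-3\lambda\Phi\rho(P)\}$. Let $W_t$ be the total fee. If every $P_t$ lies in $\mathcal P$, then with probability at least $1-\delta/T$,*

$$
\log\Phi_t+\lambda W_t\le\ell+3\lambda\sum_{s\le t}n_s\,\rho(P_s)\qquad\text{for all }t\le T. \tag{S3}
$$

*Moreover, the left side always increases by less than $1$ per round, and $|Q_j|\le\log(2\Phi)/\eta$ for every $j$.*

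*Proof.* **The minimax step.** The objective is continuous, linear in $\pi$ and concave in $P$, and both domains are compact and convex. By (S2), for every $P$ some $\pi$ makes it nonpositive. Hence the chosen $\pi$ satisfies

$$
\mathbb E_{\pi,P}\Gamma\le3\lambda\Phi\rho(P)\qquad\text{for all }P\in\mathcal P. \tag{S4}
$$

**One round.** Suppose that ledger $j$ is touched $N_j\le L$ times and changes by $\Delta_j$. Then $|\Delta_j|\le6N_j$, $\eta|\Delta_j|\le1/6$ and $\sum_jN_j\le2L$.

The function $\varphi(Q)=\cosh(\eta|Q|)$ is smooth. Its Hessian has norm at most $\eta^2\varphi(Q)$, and $\varphi(Q+\Delta)\le e^{\eta|\Delta|}\varphi(Q)$. By Taylor's theorem,

$$
\varphi(Q_j+\Delta_j)-\varphi(Q_j)\le\eta\sinh(\eta|Q_j|)\langle s_j,\Delta_j\rangle+\eta^2|\Delta_j|^2\varphi(Q_j).
$$

We have $\eta^2|\Delta_j|^2\le36\eta^2LN_j=\eta\kappa N_j$. Also $\cosh z\le\sinh z+1$ for $z\ge0$, and $\sum_j\eta\kappa N_j\le1$. The new potential therefore satisfies

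$$
\Phi'\le\Phi+1+\eta\sum_j\sinh(\eta|Q_j|)\big(\langle s_j,\Delta_j\rangle+\kappa N_j\big). \tag{S5}
$$

Since $\varphi(Q_j)\le\Phi$, we have $|Q_j|\le\log(2\Phi)/\eta$. The same fact gives

$$
\Phi'-\Phi\le\Phi\sum_j(e^{6\eta N_j}-1)\le14\eta L\,\Phi\le\Phi/2.
$$

Let $F\le6L$ be the total fee of the round, so that $\lambda F\le1/6$. The left side of (S3) increases by at most $\log(3/2)+1/6<1$. Using $e^{\lambda F}\le1+2\lambda F$ and then (S5),

$$
\Phi'e^{\lambda F}\le\Phi'+3\lambda\Phi F\le\Phi+1+\sum_i\Gamma_i,
$$

where $\Gamma_i$ is the value of $\Gamma$ for person $i$.

**All rounds.** Condition on the past and on the adversary's choice for round $t$. The cohort is independent of the forecaster's current coins, so $\mathbb E\sum_i\Gamma_i=n_t\,\mathbb E_{\pi,P_t}\Gamma$. By (S4) and $\Phi\ge T$,

$$
\mathbb E\big[\Phi'e^{\lambda F}\big]\le\Phi\,\exp\big(1/T+3\lambda n_t\rho(P_t)\big).
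$$

Thus

$$
\Phi_t\exp\Big(\lambda W_t-t/T-3\lambda\sum_{s\le t}n_s\rho(P_s)\Big)
$$

is a nonnegative supermartingale starting at $T$. With probability at least $1-\delta/T$ it never exceeds $T^2/\delta$. Taking logarithms gives (S3). ∎

## S3 Proof of Theorem 1

Round $h$ to one of $O(1/\varepsilon)$ values, moving it by at most $\varepsilon/4$. This raises its squared error by at most $\varepsilon/2$. The deficit of the rounded score at margin $\varepsilon/2$ is then at most the original deficit at margin $\varepsilon$. It therefore suffices to analyze Algorithm 1 for finite-valued $h$.

By Lemma 7, the system (5) is steerable, with $\mathcal P$ the set of all laws and $\rho=6d$. Call the rounds between two resets an *epoch*. There are at most $T$ epochs. Apply Lemma 8 conditionally at the start of each. With probability at least $1-\delta$, inequality (S3) holds in all of them, and we work on this event.

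**Errors within an epoch.** Consider an epoch with grid size $\kappa$, so that $\lambda=\kappa^3/(36\varepsilon L)$. By the reset rule, $\log\Phi+\lambda W\le2\ell+1\le3\ell$ throughout the epoch, including its last round. Hence

$$
|Q_j|\le\frac{4\ell}{\eta}=\frac{144L\ell}{\kappa},\qquad W\le\frac{3\ell}{\lambda}=\frac{108\,\varepsilon L\ell}{\kappa^3}.
$$

The write-offs satisfy $\sum|\omega|\le(2\kappa/\varepsilon)W$ and $\sum|\omega'|\le W$. There are at most $2/\kappa$ grid values. On any initial part of the epoch, it follows that

$$
\mathrm{Cal}\le\sum_v|Q_v|+\frac{2\kappa}{\varepsilon}W\le\frac{504L\ell}{\kappa^2},\qquad
\mathrm{Gap}\le|Q_*|+W\le\frac{252\,\varepsilon L\ell}{\kappa^3}.
$$

**Summing over epochs.** Both errors are subadditive, and these bounds grow geometrically from one epoch to the next. If round $t$ uses grid size $\kappa$, then

$$
\mathrm{Cal}_t\le CL\ell/\kappa^2,\qquad \mathrm{Gap}_t\le C\varepsilon L\ell/\kappa^3. \tag{S6}
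$$

In the first epoch $\kappa\ge\varepsilon/41$, so both bounds are $O(L\ell/\varepsilon^2)$.

Otherwise, the previous epoch had grid size $2\kappa$ and ended with $\log\Phi+\lambda W>2\ell$. By (S3) for that epoch,

$$
18\cdot\frac{(2\kappa)^3}{36\varepsilon L}\,D_t\ge\ell,\qquad\text{that is,}\qquad \kappa^{-3}\le\frac{4D_t}{\varepsilon L\ell}.
$$

Substituting in (S6) gives $\mathrm{Cal}_t\le C(L\ell)^{1/3}(D_t/\varepsilon)^{2/3}$ and $\mathrm{Gap}_t\le CD_t$. ∎

## S4 Proofs of the Lower Bounds

Both proofs use the triangle inequality in the following form: the calibration error of the rounds in $(t_1,t_2]$ is at most $\mathrm{Cal}_{t_1}+\mathrm{Cal}_{t_2}$.

### S4.1 Proof of Theorem 2

Let $\Delta=16\varepsilon\le1/8$. Call a person *high* if $h=\frac12$ and $V>\frac12-\Delta$. Let $M$ be the number of high people.

*Case 1: $\mathbb EM\le T/4$.* Put $\psi(v)=v\,\mathbf 1\{v\le\frac12-\Delta\}$. Since $|\psi|\le1$ and $h$ is the conditional mean of $y$,

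$$
\mathbb E\,\mathrm{Cal}_T+\mathbb ER_T\ge\mathbb E\sum_i\big[\psi(V_i)(h_i-V_i)+(V_i-h_i)^2\big].
$$

Every summand is nonnegative. For a person with $h=\frac12$ who is not high, the summand equals $\frac12(\frac12-V)\ge\Delta/2$. The expected number of such people is at least $T/4$. Hence

$$
\mathbb E\,\mathrm{Cal}_T+\mathbb ER_T-\varepsilon T\ge\varepsilon T.
$$

This suffices, because $\varepsilon^2T\ge\sqrt T$.

*Case 2: $\mathbb EM>T/4$.* Since $M\le T$, we have $\mathbb P(M\ge T/8)\ge1/8$. Whether a person is high is decided without seeing their outcome. We may therefore generate the outcomes of successive high people from a list of independent fair coins.

Divide the first $T/8$ entries of the list into blocks of length $n=\lceil\log T/(288\Delta^2)\rceil$, discarding any remainder. Let $m=\lfloor(\frac12-2\Delta)n\rfloor$. For large $T$ we have $|m/n-\frac12|\le3\Delta$. The standard entropy bound on binomial coefficients, together with $\mathrm{KL}(p\,\|\,\frac12)\le4(p-\frac12)^2$, shows that a block has exactly $m$ ones with probability at least

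$$
(2n)^{-1/2}e^{-36\Delta^2n}\ge\tfrac12(2n)^{-1/2}\,T^{-1/8}.
$$

There are $\lfloor T/(8n)\rfloor$ independent blocks, and $n=O(\sqrt T\log T)$. So some block has exactly $m$ ones with probability $1-o(1)$. With probability at least $1/8-o(1)$, this happens and also $M\ge T/8$.

On that event, consider the time interval spanned by the block. Sum $V-y$ over everyone in the interval with $V>\frac12-\Delta$. People with $h=0$ contribute nonnegative terms. The high people contribute at least $(\frac12-\Delta)n-m\ge\Delta n$. The interval thus has calibration error at least $\Delta n$, and

$$
\max_t\mathrm{Cal}_t\ge\frac{\Delta n}{2}\ge\frac{\log T}{576\,\Delta}. \qquad ∎
$$

### S4.2 Proof of Theorem 3

**Part 1.** We use the early-stopping idea of [21]. Fix a time $t$, and replace all later outcomes in the group by ones. The forecasts through round $t$ keep the same distribution, and afterward the bias $\sum(y-v)$ at each score value can only increase. So the positive parts of the biases at time $t$ have expected sum at most $K$. Continuing with zeros gives the same bound for the negative parts.

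Therefore $\mathbb E\,\mathrm{Cal}_t\le2K$ for every $t$, and each interval has expected calibration error at most $4K$. Apply (3) on interval $j$ with $u=\mu_j$, and sum over $j$.

**Part 2.** Let each round contain one person from each group, with $h=\frac12$. In group 2, let $T/2$ zeros be followed by $T/2$ ones. By part 1, its expected total squared error is at most $16K$.

In group 1, put the same outcomes in uniformly random order. When $r$ people remain, the conditional probability $p$ of a one is the fraction of ones among them. It has mean $\frac12$ and variance at most $1/(4r)$. Every forecast has conditional squared error at least $p(1-p)$. The expected total is thus at least

$$
\frac T4-\sum_{r=1}^T\frac1{4r}\ \ge\ \frac{T-1-\log T}{4}.
$$

Fix an order for which this bound holds.

Each group has $T/2$ members of each class. By (2), each of its two expected error rates is within $2K/T$ of $2/T$ times its expected total squared error. Both rates are therefore at least $\frac12-O((K+\log T)/T)$ in group 1, and at most $34K/T$ in group 2. ∎

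## S5 Proofs of the Extensions

### S5.1 Proof of Theorem 4

Round $h$ as in S3, fix $\kappa=1/\lceil40/\varepsilon\rceil$, and allow no write-offs. For each $G\in\mathcal G$, keep ledgers $Q_{G,j}$ that record the entries (5) of the members of $G$. Put $\xi_j=0$ for untouched ledgers. There are $J=O(|\mathcal G|/\varepsilon)$ ledgers in all. For some $\eta\le1/4$, let

$$
\Psi=\sum_{G,j}\cosh(\eta Q_{G,j}).
$$

On seeing a profile $z$, form $\Lambda_j=\sum_{G\ni z}\sinh(\eta Q_{G,j})$. Apply Lemma 7 with $s_j$ the sign of $\Lambda_j$. For each $\varepsilon$-feasible law, it gives a map with $\mathbb E\sum_j\Lambda_j\xi_j\le0$. The feasible laws form a compact convex set, so by the minimax theorem one map works for all of them. Use that map.

Since $|\xi_j|\le2$, Taylor's theorem gives

$$
\cosh(\eta(Q+\xi_j))\le(1+4\eta^2)\cosh(\eta Q)+\eta\xi_j\sinh(\eta Q).
$$

Hence $\Psi_te^{-4\eta^2t}$ is a supermartingale starting at $J$. With probability at least $1-\delta$, all ledgers satisfy at all times

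$$
|Q_{G,j}|\le\eta^{-1}\log(2J/\delta)+4\eta T.
$$

Take $\eta=\sqrt{\log(2J/\delta)/T}$. If this exceeds $1/4$, use the trivial bound $|Q_{G,j}|\le2T$ instead. Either way, $|Q_{G,j}|\le C\sqrt{T\ell'}$. This bounds the gap, and summing over the $O(1/\varepsilon)$ grid values bounds the calibration error. ∎

### S5.2 Proof of Theorem 5

**Part 1.** For $P\in\mathcal P$, let $U=\mathbb E[e_y\mid x]$ have mean $\mu$ and covariance $\Sigma$. Let $H\subset\mathbb R^k$ be the subspace of vectors whose coordinates sum to zero.

Suppose that $\langle s,U\rangle$ were almost surely a constant $\theta$ for some unit vector $s\in H$. Then $s-\theta\mathbf 1$ would be a nonzero null vector of the matrix $P$. So $\Sigma$ is positive definite on $H$. Also,

$$
\Sigma=\sum_x\frac{P(x,\cdot)P(x,\cdot)^\top}{P(x)}-\mu\mu^\top
$$

is continuous in $P$, where terms with $P(x)=0$ are read as zero. By compactness there is $\sigma\in(0,1]$ with $\langle s,\Sigma s\rangle\ge\sigma$ for all $P\in\mathcal P$ and all unit $s\in H$.

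Put $\alpha=\min\{\sigma/28,\varepsilon/7\}$ and $\kappa=\alpha\sigma/8$. Let $\mathcal V$ be a finite $\alpha^2$-net of the simplex. An action is a pair $(v,\omega')\in\mathcal V\times\{0,4\}$. It has no fee, and its two entries are

$$
\xi_v=e_y-v\in H,\qquad \xi_*=|v-e_y|^2-|h(x)-e_y|^2-\varepsilon+\omega'.
$$

We verify (S2) with $\rho=0$. Fix $P$, unit vectors $s_v\in H$, and a sign $s_*$. Let $r(u)\in\mathcal V$ be within $\alpha^2$ of $(1-\alpha)u+\alpha\mu$, and put $m_v=\mathbb P(r(U)=v)$. Send a person with $U=u$ to each $v$ with probability

$$
\alpha\,m_v\big(1-\tfrac12\langle s_v,u-\mu\rangle\big).
$$

These probabilities are nonnegative, and their sum $p(u)$ is at most $2\alpha$. With the remaining probability, publish $r(u)$.

On the event $r(U)=v$ we have $|U-v|\le2\alpha$. Moreover,

$$
(1-p(U))(U-v)-\alpha(v-\mu)=\big[U-v-\alpha(U-\mu)\big]+(\alpha-p(U))(U-v),
$$

which has norm at most $7\alpha^2$. So the people rounded to $v$ contribute $\alpha m_v(v-\mu)$ to $\mathbb E[(U-v)\mathbf 1\{V=v\}]$, up to an error of norm $7\alpha^2m_v$. The people sent to $v$ contribute exactly $\alpha m_v(\mu-v-\frac12\Sigma s_v)$. Since $\mathbb P(V=v)\le2m_v$,

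$$
\mathbb E\big[\langle s_v,\xi_v\rangle\mathbf 1\{V=v\}\big]\le m_v\big(7\alpha^2-\tfrac12\alpha\sigma\big)\le-2\kappa m_v\le-\kappa\,\mathbb P(V=v).
$$

For the last ledger, note that $\mathbb E|V-U|^2\le4\alpha^2+4\alpha\le6\alpha$. If $s_*=1$, take $\omega'=0$, which gives $\mathbb E\xi_*\le6\alpha-\varepsilon\le-\kappa$. If $s_*=-1$, take $\omega'=4$, which gives $\xi_*\ge1\ge\kappa$.

Lemma 8, with $\lambda=0$ and $\delta=1/T$, now bounds every ledger by $O(\log T)$ at all times. The failure event contributes $O(1)$ to the expectations. The calibration error is $\sum_v|Q_v|$, and $|\mathcal V|$ does not depend on $T$. Since $\omega'\ge0$, the excess squared error is at most $\varepsilon T+|Q_*|$.

**Part 2.** Let $P\in\mathcal P$ have a null vector $z$ with $|z|=1$, so that $\mathbb E[z_y\mid x]=0$. Draw every round from $P$. Let $s(v)\in\{\pm1\}$ be the sign of $\langle z,v\rangle$. Then

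$$
\mathrm{Cal}_T\ge\sum_ts(V_t)\langle z,V_t-e_{y_t}\rangle\ge S,\qquad\text{where } S=-\sum_ts(V_t)\,z_{y_t}.
$$

The terms of $S$ are bounded martingale differences. Hence $\mathbb ES=0$, $\mathbb ES^2=T\sum_y\mu_yz_y^2=\Omega(T)$, and $\mathbb ES^4=O(T^2)$. By Hölder's inequality,

$$
\mathbb E\,\mathrm{Cal}_T\ge\mathbb ES_+=\tfrac12\,\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{2(\mathbb ES^4)^{1/2}}=\Omega(\sqrt T). \qquad ∎
$$
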